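\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\RX}{\mathcal R_X}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{An elementary proof of the null limit theorem for a test of the heteroskedastic transformation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu\v skov\'a, Meintanis and Pretorius test the heteroskedastic transformation model through the empirical characteristic function of residuals and covariates. Their main theorem gives the null limit of the statistic. We prove a corrected form of it by conditioning on the covariates. Each residual then depends only on nearby errors, so a first-order expansion and a variance bound suffice. A correction is unavoidable, because the statistic can diverge under the printed assumptions. Under basic moment and nondegeneracy conditions, the stated convergence, with its covariance formula amended, holds for all admissible estimators of the transformation exactly when a drift term vanishes. Explicit sufficient conditions are given in every dimension.
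\end{abstract}

\section{Introduction}

The practice of transforming a response to obtain a simpler regression structure goes back at least to Box and Cox (1964). A flexible version of this idea is the model
\begin{equation}\label{model}
\T_{\vartheta_0}(Y)=m(X)+\sigma(X)\eps .
\end{equation}
The transformation is known up to $\vartheta_0\in\mathbb R^q$, the functions $m$ and $\sigma$ are unspecified, and the standardized error $\eps$ is independent of $X\in\mathbb R^p$. Without a transformation, this independence was tested by Einmahl and Van Keilegom (2008) using distribution functions, and by Hl\'avka et al.\ (2011) using characteristic functions (CFs). Neumeyer et al.\ (2016) carried the first approach over to \eqref{model}. The second was carried over by Hu\v skov\'a et al.\ (2018) for constant $\sigma$, and in general by Hu\v skov\'a, Meintanis and Pretorius (2019). We call the last paper HMP, and always mean its arXiv version of January 2019.

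Our subject is Theorem 1 of HMP, the limit law under the null hypothesis. Their proof takes the effect of estimating $m$ and $\sigma$ from Hl\'avka et al.\ (2011) and omits several remainder estimates. A detailed argument of the same type, for a time series model, is given by Hu\v skov\'a et al.\ (2016). It uses uniform convergence rates for kernel estimators, a second-order expansion, and a limit theorem for integrals of processes. Wornbard et al.\ (2026) study a different, debiased statistic for additive noise. They work in a Hilbert space, as we do, and split the sample.

These arguments need the Taylor remainder of a typical summand to be $o(n^{-1/2})$. We centre the remainders at their means given the covariates. Each is then correlated with only $O(nh^p)$ others, where $h$ is the bandwidth, so the size $o((nh^p)^{-1/2})$ is enough. This follows from the existence of one derivative. The centring also exposes a drift, which shows that \emph{the theorem is false as printed}. We therefore prove a corrected statement, and show that the condition it places on the drift is necessary.

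The individual tools are classical. Lemma~\ref{smooth} is a form of the consistency argument of Stone (1977), double sums are projected as in Hoeffding (1948), and the variance bound is the usual one for locally dependent summands. That small bandwidths bias kernel-based semiparametric statistics is known from Cattaneo and Jansson (2018).

Section 2 defines the statistic, Section 3 states the results, and Section 4 gives examples, including the counterexample. Section 5 concludes. The Appendix contains the assumptions and all proofs.

\section{Null hypothesis and test statistic}

Let $(Y_j,X_j)$, $1\le j\le n$, be independent copies of $(Y,X)$. Throughout we assume the null hypothesis: \eqref{model} holds with $\E\eps=0$, $\E\eps^2=1$ and $\eps$ independent of $X$. For a kernel $K$ put
\[
N=nh^p,\qquad
\widehat f_j=\frac1N\sum_{v=1}^nK\Big(\frac{X_j-X_v}h\Big),\qquad
a_{jv}=\frac1{N\widehat f_j}K\Big(\frac{X_j-X_v}h\Big),\qquad A=(a_{jv}).
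\]
We identify a function of one observation with the vector of its $n$ sample values, and we multiply and divide vectors coordinatewise. With $\widehat U_j=\T_{\widehat\vartheta}(Y_j)$, the residuals are
\[
\widehat\eps=(\widehat U-A\widehat U)/\widehat\sigma,\qquad \widehat\sigma^2=Q(\widehat U,\widehat U).
\]
The variance estimator of HMP contains an index misprint and has two readings,
\[
Q(x,y)=A\{(x-Ax)(y-Ay)\}\qquad\text{or}\qquad Q(x,y)=A(xy)-(Ax)(Ay).
\]
Everything below covers both. A residual whose formula is undefined is set to zero.

Let $\varphi_X$ be the CF of $X$ and $\widehat\varphi_X$ its empirical version. Let $\|\cdot\|$ be the norm of $L^2(W)$, where $W(t_1,t_2)=w_1(t_1)w_2(t_2)$ is a weight on $\mathbb R\times\mathbb R^p$. Put
\[
\gamma_j=e^{it_2^\top X_j}-\widehat\varphi_X(t_2),\qquad \Phi_j(y)=e^{it_1y}\gamma_j\in L^2(W).
\]
The statistic of HMP is $n$ times the squared distance between the joint empirical CF and the product of its marginals, that is,
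\[
\Delta_{n,W}=\|J_n\|^2,\qquad J_n=n^{-1/2}\sum_j\Phi_j(\widehat\eps_j).
\]

\section{Theoretical results}

Write $\widetilde\eps,\widetilde\sigma,\widetilde J_n$ for the same quantities computed from $U_j=\T_{\vartheta_0}(Y_j)$, and $\E_X$ for expectation given $X_1,\dots,X_n$. The \emph{drift} is
\[
B_n=\E_X\widetilde J_n .
\]
It does not involve $\widehat\vartheta$. Let $\varphi=C_\eps+iS_\eps$ be the CF of $\eps$, let $\dot\T$ be the gradient of $\T_\vartheta(Y)$ at $\vartheta_0$, and let $g$ be the influence function of $\widehat\vartheta$. Define
\begin{align*}
\psi(y)&=e^{it_1y}-\varphi(t_1)-it_1\varphi(t_1)y-\tfrac12t_1\varphi'(t_1)(y^2-1),\\
\dot\eps&=\{\dot\T-\E(\dot\T\mid X)-\eps\E(\eps\dot\T\mid X)\}/\sigma(X),\\
H&=\E\big[\dot\eps\,it_1e^{it_1\eps}\{e^{it_2^\top X}-\varphi_X(t_2)\}\big],\\
\Psi_j&=\psi(\eps_j)\{e^{it_2^\top X_j}-\varphi_X(t_2)\}+g(Y_j,X_j)^\top H .
\end{align*}
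With $g_\pm=(\re\pm\im)\{e^{it_2^\top X_1}-\varphi_X(t_2)\}$, the real process $Z_0=(\re+\im)\Psi_1$ is
\begin{equation}\label{Z0}
\begin{split}
Z_0={}&\{\cos(t_1\eps_1)-C_\eps(t_1)\}g_++\{\sin(t_1\eps_1)-S_\eps(t_1)\}g_-\\
&+t_1\eps_1\{S_\eps(t_1)g_+-C_\eps(t_1)g_-\}\\
&-\tfrac12t_1(\eps_1^2-1)\{C_\eps'(t_1)g_++S_\eps'(t_1)g_-\}\\
&+g(Y_1,X_1)^\top(\re+\im)H .
\end{split}
\end{equation}
Let $Z$ be a centred Gaussian process with the covariance of $Z_0$.

Conditions (C.1)--(C.5) of the Appendix follow from assumptions (A.1)--(A.8) of HMP. Conditions (B.1) and (B.2) are additional. They make the limit well defined and keep denominators away from zero.

\begin{thm}\label{main}
Assume (C.1)--(C.5), (B.1) and (B.2). Then, in $L^2(W)$,
\begin{equation}\label{rep}
J_n=B_n+n^{-1/2}\sum_j\Psi_j+o_P(1).
\end{equation}
If $B_n=o_P(1)$, then
\begin{equation}\label{limit}
\Delta_{n,W}\xrightarrow{d}\int_{\mathbb R^{p+1}}|Z(t_1,t_2)|^2W(t_1,t_2)\,dt_1dt_2 .
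\end{equation}
Conversely, if \eqref{limit} holds for one estimator with $\E(g\mid X)=0$, then $B_n=o_P(1)$.
\end{thm}

HMP assert the convergence for every asymptotically linear $\widehat\vartheta$, which includes $\widehat\vartheta\equiv\vartheta_0$ with $g=0$. So, subject to (B.1) and (B.2), Theorem~\ref{main} yields that assertion for every model and bandwidth for which it is true.

Formula \eqref{Z0} amends the printed one. Apart from the misprint $C_\eps(t_2)$, two changes are needed.
\begin{itemize}
\item The terms containing $C_\eps g_-$ and $C_\eps'g_+$ change sign. The signs in \eqref{Z0} agree with Theorem 3.2 of Hu\v skov\'a et al.\ (2016).
\item The vector $(\re+\im)H$ equals the printed $H_{\vartheta_0,q}$ with $X_2$ replaced by $X_1$. As a check, take $\T_\vartheta(y)=\vartheta y$ and $\sigma\equiv1$. The residuals do not depend on $\vartheta>0$, and indeed $H=0$. The printed expression is nonzero unless $m$ is constant.
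\end{itemize}

The next result checks (B.2) and the drift condition from deterministic hypotheses. Put $K_h(x)=h^{-p}K(x/h)$ and
\[
f_n(x)=\E K_h(x-X),\qquad \beta_{n,u}(x)=\E\big[K_h(x-X)\{u(X)-u(x)\}\big].
\]

\begin{thm}\label{drift}
Assume (C.1)--(C.5) and (B.1). Suppose that $\liminf_n\inf_{x\in\RX}f_n(x)>0$, where $\RX$ is the support of $X$, that $\int t^4w_1(t)\,dt<\infty$, and that
\[
nh^{2p}\to\infty,\qquad \sqrt n\,\E|\beta_{n,u}(X)|\to0\quad\text{for }u=m,\ m^2,\ \sigma^2 .
\]
Then (B.2) holds and $B_n=o_P(1)$. Hence \eqref{limit} holds.
\end{thm}

\section{Illustrative examples}

In the first two examples we assume (C.1)--(C.5), (B.1) and $\int t^4w_1(t)\,dt<\infty$. The density of $X$ is denoted by $f$.

\begin{ex}
Let $p=1$, let $\RX$ be an interval and $K\ge0$, and let $f,m',\sigma'$ be H\"older continuous of order $\eta\in(0,1]$. For small $h$ we have $f_n\ge\frac12\inf_{\RX}f$ on $\RX$. The bias $\beta_{n,u}$ is $O(h)$ within distance $h$ of the endpoints, and $O(h^{1+\eta})$ elsewhere by the symmetry of $K$. So \eqref{limit} holds if $nh^2\to\infty$ and $nh^{2+2\eta}\to0$.
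\end{ex}

\begin{ex}
Let $\RX$ be a cube in $\mathbb R^p$. As in HMP, let $K$ be a product of copies of a kernel $k$ of order $p+1$, and suppose that $\int_{-1}^yk>0$ for $0\le y\le1$. Let $f,m,\sigma$ be of class $C^{p+1}$ on the cube, with $m$ and $\sigma$ constant near its boundary. Then $f_n$ is bounded below and $\beta_{n,u}=O(h^{p+1})$. So \eqref{limit} holds if $nh^{2p}\to\infty$ and $nh^{2p+2}\to0$.
\end{ex}

\begin{ex}\label{counter}
Let $X$ have density $\frac12+x$ on $[0,1]$, and let $Y=\eps$ be an independent symmetric random sign. Take $\T_\vartheta(y)=y+\vartheta$, $\widehat\vartheta=\vartheta_0=0$, a Gaussian weight $W$, the Epanechnikov kernel, and $h=n^{-\nu}$ with $\frac12<\nu<1$. Assumptions (A.1)--(A.8) of HMP hold. In particular, their conditions $nh\to\infty$ and $nh^{1+\delta}\to0$ hold for any prescribed $\delta>0$ if $\nu$ is near $1$. Conditions (B.1) and (B.2) hold too. Nevertheless $\Delta_{n,W}\to\infty$ in probability, as shown at the end of the Appendix.
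\end{ex}

\section{Conclusions}

The Gaussian part of the limit needs only continuity of $m$ and $\sigma$. Its proof uses no uniform convergence rate, no second-order expansion and no earlier result on residual processes. Further smoothness and the finer choice of bandwidth enter through the drift $B_n$, which the assumptions of HMP do not control.

\section{Appendix}
\subsection{Assumptions}

\begin{itemize}
\item[(C.1)] The support $\RX$ is compact. On it, $f$ is bounded and bounded away from zero, and $m,\sigma$ are continuous.
\item[(C.2)] $K$ is bounded and even, vanishes outside $[-1,1]^p$ and has integral one. Also $h\to0$ and $N\to\infty$.
\item[(C.3)] $\T_{\vartheta_0}$ is strictly increasing. For some $\delta_0>0$ and all $\vartheta$ near $\vartheta_0$,
\[
|\T_\vartheta(Y)-\T_{\vartheta_0}(Y)-(\vartheta-\vartheta_0)^\top\dot\T|\le|\vartheta-\vartheta_0|^{1+\delta_0}d(Y),
\]
where $d(Y)$ and $\dot\T$ are square integrable.
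\item[(C.4)] $\tau:=\sqrt n(\widehat\vartheta-\vartheta_0)=n^{-1/2}\sum_jg(Y_j,X_j)+o_P(1)$, with $\E g=0$ and $\E|g|^2<\infty$.
\item[(C.5)] $w_1,w_2$ are nonnegative and even, and $\int t^2w_1(t)\,dt<\infty$.
\item[(B.1)] $\E\eps^4<\infty$, $\sigma>0$ on $\RX$, and $0<\int W<\infty$.
\item[(B.2)] $\log n=O(N)$, and for some $c>0$,
\[
\Prob(\min\nolimits_j\widehat f_j\ge c)\to1,\qquad \#\{j:\widetilde\sigma_j^2<c\}=o_P(\sqrt n).
\]
\end{itemize}

\noindent Comments:
\begin{itemize}
\item Two parts of (C.1)--(C.5) are only implicit in HMP. Continuity of $m$ and $\sigma$ follows from the Taylor bounds in their (A.5). Square integrability of $\dot\T$ follows from the inequality in (C.3), applied in each coordinate direction, because their (A.6) requires $\E\T_\vartheta^2(Y)<\infty$.
\item (B.1) gives $\E\|Z_0\|^2<\infty$. The formula of HMP also contains $\eps^2$ and $1/\sigma$.
\item (B.2) concerns the denominators of the residuals. Under (A.1)--(A.8) alone these may vanish, since windows may contain a single point and kernels may take negative values. We do not claim that (B.1) and (B.2) are the weakest conditions of their kind.
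\end{itemize}

\subsection{Proofs}

We use the two basic limit theorems for i.i.d.\ elements of a separable Hilbert space (Ledoux and Talagrand, 1991, Chapters 7 and 10). If the norm is integrable, averages converge to the mean. If it is square integrable, centred sums divided by $\sqrt n$ converge in law to the centred Gaussian element with the same covariance.

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{known} and \ref{theta} below give
\[
J_n=B_n+n^{-1/2}\sum_j\psi(\eps_j)\gamma_j+\tau^\top H+o_P(1).
\]
Replacing $\widehat\varphi_X$ by $\varphi_X$ in $\gamma_j$ changes this by $(\widehat\varphi_X-\varphi_X)\,n^{-1/2}\sum_j\psi(\eps_j)$, which is $o_P(1)$ because $W$ is a product. With (C.4) this proves \eqref{rep}.

Put $V_n=n^{-1/2}\sum_j\Psi_j$. Its real part is even in $(t_1,t_2)$ and its imaginary part is odd, so $\|V_n\|=\|(\re+\im)V_n\|$. The central limit theorem for copies of $Z_0$ gives $\|V_n\|^2\xrightarrow{d}\|Z\|^2$. Hence \eqref{limit} holds if $B_n=o_P(1)$.

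For the converse, \eqref{rep} and \eqref{limit} give $\|V_n+B_n\|^2\xrightarrow{d}\|Z\|^2$, and so $\|B_n\|=O_P(1)$. The variables $\|V_n\|^2$ are uniformly integrable, since they have the same mean as their limit in law. With $I_n=1\{\|B_n\|\le M\}$, the variables $I_n\|V_n+B_n\|^2$ are therefore uniformly integrable, and the upper limit of their means is at most $\E\|Z\|^2=\E\|V_n\|^2$. Expanding the square and using $\E_XV_n=0$, we get
\[
\limsup_n\E I_n\|B_n\|^2\le\limsup_n\E(1-I_n)\|V_n\|^2 .
\]
As $M\to\infty$ the left side is nondecreasing and the right side tends to zero. So the left side is zero for every $M$, and $B_n=o_P(1)$.
\end{proof}

We now fix the conventions for the lemmas. The letter $C$ denotes constants. Let $\Omega_n$ be the event that $\min_j\widehat f_j\ge c$ and that at most $CN$ covariates lie within sup-distance $4h$ of each $X_j$. Given $X_j$, the number of other such covariates is binomial with mean $O(N)$. So (B.2), Chernoff's bound and a union bound give $\Prob(\Omega_n)\to1$ for large $C$. We work on $\Omega_n$, where
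\[
c\le\widehat f_j\le C,\qquad |a_{jv}|\le C/N,\qquad\sum_va_{jv}=1,\qquad\sum_v(|a_{jv}|+|a_{vj}|)\le C .
\]
The symbols $O$ and $o$ are uniform in the indices and in the designs belonging to $\Omega_n$.

For vectors put $|x|_r=(n^{-1}\sum_j|x_j|^r)^{1/r}$, and write $x\approx_ry$ if $|x-y|_r=o_P(1)$. By H\"older's inequality, $|Ax|_r\le C|x|_r$.

Finally, for $x\ge0$ put $\omega(x)=\big\|(1+|t_1|)\min\{1,(1+|t_1|)x\}\big\|$. This function is bounded and nondecreasing, and tends to $0$ as $x\to0$. It satisfies $\min(1,x)\le C\omega(x)$, and $\omega(bx)\le b\,\omega(x)$ for $b\ge1$. Moreover,
\begin{equation}\label{Phi}
\|\Phi_j(y)\|+\|\Phi_j'(y)\|\le C,\qquad\|\Phi_j'(y)-\Phi_j'(y')\|\le C\omega(|y-y'|).
\end{equation}

\begin{lem}\label{smooth}
If $u=u(X,\eps)$ has a finite moment of order $r\ge1$, then $Au\approx_r\E(u\mid X)$. The column sums $s_v=\sum_ja_{jv}$ satisfy $s\approx_21$.
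\end{lem}

\begin{proof}
Both $A$ and conditional expectation are bounded operators, so by density we may take $u$ continuous with compact support. Then $\bar u(x)=\E u(x,\eps)$ is uniformly continuous. The variable $(Au)_j$ is bounded, with conditional mean $\bar u(X_j)+o(1)$ and conditional variance $O(1/N)$. This proves the first claim.

Next, $\E\{\widehat f_j-f_n(X_j)\}^2=O(1/N)$, and $f_n=K_h*f\to f$ in $L^2$. Hence $\widehat f\approx_2f$. Since $K$ is even, $s=\widehat f\,A(1/\widehat f)\approx_2f\,A(1/f)\approx_21$.
\end{proof}

\begin{lem}\label{known}
$\widetilde J_n-B_n=n^{-1/2}\sum_j\psi(\eps_j)\gamma_j+o_P(1)$.
\end{lem}

\begin{proof}
Condition on the covariates. Write $v\sim j$ if $X_v$ is within sup-distance $2h$ of $X_j$, and put $\xi_v=(\eps_v,\eps_v^2-1)^\top$.

\emph{Step 1: the local mean and variance.} Fix $j$ and put $u_v=\{U_v-m(X_j)\}/\sigma(X_j)$. Then
\[
\widetilde\eps_j=\frac{\eps_j-z_{j1}}{\sqrt{1+z_{j2}}},\qquad z_{j1}=\sum_va_{jv}u_v,\qquad z_{j2}=Q(u,u)_j-1 .
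\]
For either form of $Q$,
\begin{equation}\label{Q}
Q(u,u)_j=\sum_va_{jv}u_v^2+\sum_{v,l\sim j}O(N^{-2})\,u_vu_l .
\end{equation}
By uniform continuity, $u_v=o(1)+\{1+o(1)\}\eps_v$ for $v\sim j$. All these coefficients depend only on the design. Multiplying out gives
\begin{equation}\label{z}
z_j=\bar z_j+\zeta_j+\kappa_j,\qquad
\zeta_j=\sum_{v\sim j,\,v\ne j}M_{jv}\xi_v,\qquad M_{jv}=a_{jv}I_2+o(1/N),
\end{equation}
where $\bar z_j=\E_Xz_j=o(1)$ and $I_2$ is the $2\times2$ identity. The term $\kappa_j$ consists of $M_{jj}\xi_j$ and of $O(N^2)$ uncorrelated products $\eps_v\eps_l$, $v<l$, with coefficients $O(N^{-2})$. Therefore
\begin{equation}\label{sizes}
\E_X|\zeta_j|^2=O(N^{-1}),\qquad\E_X|\kappa_j|^2=O(N^{-2}).
\end{equation}
The variables $N|\zeta_j|^2$ are uniformly integrable over all $n$, $j$ and designs. To see this, split $\xi_v$ into a bounded centred part and a centred part of small variance. Their contributions to $\sqrt N\zeta_j$ have a bounded fourth moment and a small second moment, respectively.

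\emph{Step 2: the remainder.} Put $F_j(y,z)=\Phi_j\{(y-z_1)/\sqrt{1+z_2}\}$, read as $\Phi_j(0)$ if $z_2\le-1$, and put $\br y=1+|y|$. The function $F_j$ is bounded. By \eqref{Phi} and the chain rule, its gradient in $z$ satisfies, for $|z|,|z'|\le\frac12$,
\begin{equation}\label{grad}
\|\nabla F_j(y,z)\|\le C\br y,\qquad
\|\nabla F_j(y,z)-\nabla F_j(y,z')\|\le C\br y\,\omega(\br y|z-z'|).
\end{equation}
Take $n$ so large that $|\bar z_j|\le\frac14$, and define $R_j$ by
\[
\Phi_j(\widetilde\eps_j)=F_j(\eps_j,\bar z_j)+D_j\zeta_j+R_j,\qquad D_j=\nabla F_j(\eps_j,\bar z_j).
\]
With $\alpha_j=\br{\eps_j}|\zeta_j|$ we have
\begin{equation}\label{R}
\|R_j\|\le C\alpha_j\omega(\alpha_j)+C\min\{1,\br{\eps_j}|\kappa_j|\}.
\end{equation}
If $|\zeta_j|,|\kappa_j|\le\frac18$, this follows from \eqref{grad} and the boundedness of $F_j$, by moving from $\bar z_j$ first to $\bar z_j+\zeta_j$ and then to $z_j$. Otherwise it follows from the crude bound $\|R_j\|\le C(1+\alpha_j)$.

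Since $\eps_j$ and $\zeta_j$ are independent, the variables $N\alpha_j^2$ are uniformly integrable. Also $\omega(\alpha_j)$ is bounded and tends to zero in probability. Hence $\E_X\alpha_j^2\omega(\alpha_j)^2=o(1/N)$. For the other term, H\"older's inequality gives
\[
\E_X\min\{1,\br{\eps_j}|\kappa_j|\}^2\le\E_X(\br{\eps_j}|\kappa_j|)^{4/3}
\le(\E\br\eps^4)^{1/3}(\E_X|\kappa_j|^2)^{2/3}=O(N^{-4/3}).
\]
Thus $\E_X\|R_j\|^2=o(1/N)$. Now $R_j$ depends only on the $\eps_v$ with $v\sim j$, so it is independent of all but $CN$ of the $R_l$. This gives the key estimate
\[
\E_X\Big\|n^{-1/2}\sum_j(R_j-\E_XR_j)\Big\|^2\le CN\max_j\E_X\|R_j\|^2=o(1).
\]

\emph{Step 3: the linear part.} The gradient $D_j$ depends only on $\eps_j$. So the terms $(D_j-\E_XD_j)M_{jv}\xi_v$, $v\ne j$, are centred, and they are orthogonal for distinct unordered pairs $\{j,v\}$. There are $O(nN)$ of them, each with second moment $O(N^{-2})$. Their sum is therefore $o_P(\sqrt n)$. Collecting the remaining terms according to the error they contain, we obtain $\widetilde J_n-B_n=n^{-1/2}\sum_vG_v+o_P(1)$, where
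\[
G_v=F_v(\eps_v,\bar z_v)-\E_XF_v(\eps_v,\bar z_v)+\sum_{j\sim v,\,j\ne v}(\E_XD_j)M_{jv}\xi_v .
\]
Direct differentiation gives
\[
\E_X\nabla F_j(\eps_j,0)=\gamma_j\Lambda,\qquad\Lambda=-\big(it_1\varphi(t_1),\ \tfrac12t_1\varphi'(t_1)\big).
\]
For $j\sim v$ we have $|\gamma_j-\gamma_v|\le\min(2,Ch|t_2|)$. So \eqref{grad} and dominated convergence give $\E_XD_j=\gamma_v\Lambda+o(1)$. Also $\|F_v(\eps_v,\bar z_v)-\Phi_v(\eps_v)\|\le o(1)\br{\eps_v}$. Since $\psi(\eps_v)=e^{it_1\eps_v}-\varphi(t_1)+\Lambda\xi_v$, it follows that
\[
\E_X\|G_v-\psi(\eps_v)\gamma_v\|^2\le C(s_v-1)^2+o(1).
\]
These differences are centred and independent over $v$. Their sum divided by $\sqrt n$ thus has conditional second moment at most $C|s-1|_2^2+o(1)$, which is $o_P(1)$ by Lemma~\ref{smooth}.
\end{proof}

\begin{lem}\label{theta}
$J_n-\widetilde J_n=\tau^\top H+o_P(1)$.
\end{lem}

\begin{proof}
Put $\dot U=\sqrt n(\widehat U-U)$. By (C.3) and (C.4), $\dot U\approx_2\tau^\top\dot\T$. The variable $Y$ is a function of $(X,\eps)$, and $U$ has four moments. Lemma~\ref{smooth} and H\"older's inequality therefore give, for either form of $Q$,
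\begin{align*}
U-AU&\approx_4\sigma\eps,&\dot U-A\dot U&\approx_2\tau^\top\{\dot\T-\E(\dot\T\mid X)\},\\
\widetilde\sigma^2&\approx_2\sigma^2,&Q(U,\dot U)&\approx_{4/3}\sigma\,\tau^\top\E(\eps\dot\T\mid X).
\end{align*}
Also $|Q(\dot U,\dot U)|_{4/3}\le n^{1/4}|Q(\dot U,\dot U)|_1=O_P(n^{1/4})$. Hence
\[
\sqrt n(\widehat\sigma^2-\widetilde\sigma^2)=2Q(U,\dot U)+n^{-1/2}Q(\dot U,\dot U)\approx_{4/3}2\sigma\,\tau^\top\E(\eps\dot\T\mid X).
\]
By Markov's inequality, $|\widehat\sigma_j^2-\widetilde\sigma_j^2|>c/2$ for only $O_P(n^{1/3})$ indices. By (B.2), the set $\mathcal G$ on which both variance estimates are at least $c/2$ omits only $o_P(\sqrt n)$ indices. On $\mathcal G$,
\[
\sqrt n(\widehat\eps-\widetilde\eps)=\frac{\dot U-A\dot U}{\widehat\sigma}
-\frac{(U-AU)\sqrt n(\widehat\sigma^2-\widetilde\sigma^2)}{\widehat\sigma\widetilde\sigma(\widehat\sigma+\widetilde\sigma)} .
\]

We use the following rule, proved by truncating $u$: if $x$ is uniformly bounded, $x\approx_10$, and $u(X,\eps)$ is integrable, then $xu\approx_10$. The reciprocals of the two denominators, multiplied by $1_{\mathcal G}$, are bounded and are $\approx_11/\sigma$ and $\approx_11/(2\sigma^3)$. The rule and H\"older's inequality yield
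\[
1_{\mathcal G}\sqrt n(\widehat\eps-\widetilde\eps)\approx_1\tau^\top\dot\eps .
\]
Since $\Phi_j$ is bounded, the indices outside $\mathcal G$ contribute $o_P(1)$ to $J_n-\widetilde J_n$. Since $\Phi_j'$ is bounded too,
\[
J_n-\widetilde J_n=\frac1n\sum_{j=1}^n\tau^\top\dot\eps_j\int_0^1\Phi_j'\{\widetilde\eps_j+y(\widehat\eps_j-\widetilde\eps_j)\}\,dy+o_P(1).
\]
The integral is within $C\omega(|\widetilde\eps_j-\eps_j|+|\widehat\eps_j-\widetilde\eps_j|)$ of $\Phi_j'(\eps_j)$. By the relations above, the argument of $\omega$ exceeds any fixed positive number for only $o_P(n)$ indices. So the rule lets us replace the integral by $\Phi_j'(\eps_j)$. Finally, $n^{-1}\sum_j\dot\eps_j\Phi_j'(\eps_j)\to H$ by the law of large numbers.
\end{proof}

This completes the proof of Theorem~\ref{main}. The rest of the Appendix evaluates the drift.

\begin{proof}[Proof of Theorem~\ref{drift}]
Since $N/\sqrt n\to\infty$, Bernstein's inequality and a union bound give $\max_j|\widehat f_j-f_n(X_j)|=o_P(1)$. Thus $\Prob(\Omega_n)\to1$ for small $c$, and this is all that the proof of Lemma~\ref{known} took from (B.2). By \eqref{sizes} and Chebyshev's inequality, $\widetilde\sigma_j^2<\sigma^2(X_j)/2$ for only $O_P(n/N)=o_P(\sqrt n)$ indices. This proves (B.2).

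Now $\omega(x)\le Cx$, so \eqref{sizes} and \eqref{R} give $\E_X\|R_j\|=O(1/N)$. Expanding $F_j(\eps_j,\cdot)$ at $0$ and using $\sum_j\gamma_j=0$, we get
\[
B_n=n^{-1/2}\sum_j\gamma_j\Lambda\bar z_j+O\big(\sqrt n\,|\bar z|_2^2+\sqrt n/N\big).
\]
Put $b^u=Au-u$. The coordinates of $\bar z$ are $b^m/\sigma$ and $\{b^{\sigma^2}+Q(m,m)\}/\sigma^2+O(1/N)$. Here $Q(m,m)$ is either $A\{(b^m)^2\}$ or $b^{m^2}-2mb^m-(b^m)^2$, and $b^m$ is bounded. So it suffices to show, for $u=m,m^2,\sigma^2$ and every bounded function $\lambda$, that
\begin{equation}\label{bias}
\sqrt n\,|b^u|_2^2=o_P(1),\qquad n^{-1/2}\sum_j\lambda(X_j)b^u_j\gamma_j=o_P(1).
\end{equation}

Put $L(x,y)=K_h(x-y)\{u(y)-u(x)\}$ and $\ell_j=n^{-1}\sum_{v\ne j}L(X_j,X_v)$, so that $b^u=\ell/\widehat f$. As $\beta_{n,u}$ is bounded,
\[
\E\ell_j^2\le\E\beta_{n,u}^2(X)+C/N=o(n^{-1/2}).
\]
This proves the first part of \eqref{bias}. In the second part we may replace $\widehat f_j$ by $f_n(X_j)$, at a cost of at most $C\sqrt n\,|\ell|_2|\widehat f-f_n|_2=o_P(1)$.

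For a function $\chi$ with $|\chi|\le C$, consider
\[
n^{-1/2}\sum_j\chi(X_j)\ell_j=n^{-3/2}\sum_{j\ne v}\chi(X_j)L(X_j,X_v).
\]
Its mean is $O(\sqrt n\E|\beta_{n,u}(X)|)=o(1)$. By uniform continuity, $\sup_{x\in\RX}\E|L(x,X)|=o(1)$ and $\E L(X_1,X_2)^2=o(h^{-p})$. Terms with no common index are independent, while $O(n^3)$ pairs of terms share one index and $O(n^2)$ share two. So the variance is $o(1)+o(1/N)$, uniformly in $\chi$. Take $\chi(x)=\lambda(x)e^{it_2^\top x}/f_n(x)$ and $\chi=\lambda/f_n$, and integrate the second moments against $W$. Since $|\widehat\varphi_X|\le1$, this proves \eqref{bias}.
\end{proof}

\begin{proof}[Proof for Example~\ref{counter}]
Here $N=n^{1-\nu}$, and $f_n\ge\frac14$ on $[0,1]$ for small $h$. Bernstein's inequality gives $\Prob(\Omega_n)\to1$ and $\max_j|(A\eps)_j|=o_P(1)$. As $\eps_v^2=1$, we get $\max_j|\widetilde\sigma_j^2-1|=o_P(1)$. So (B.2) holds.

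We have $z_{j1}=(A\eps)_j$, so $\E_Xz_{j1}^2=\rho_j:=\sum_va_{jv}^2$ and $\E_Xz_{j1}^4=O(N^{-2})$. By \eqref{Q} and $\eps_v^2=1$, also $\E_Xz_{j2}^2=O(N^{-2})$. The conditional law of $\widetilde\eps_j$ is symmetric. Taylor's formula therefore gives
\begin{align*}
\E_Xe^{it_1\widetilde\eps_j}&=\E_X\cos\frac{t_1(1-\eps_jz_{j1})}{\sqrt{1+z_{j2}}}\\
&=\cos t_1+\E_X\big(\eps_jz_{j1}+\tfrac12z_{j2}\big)\,t_1\sin t_1-\tfrac12\rho_j\,t_1^2\cos t_1+O\{(1+|t_1|^3)N^{-3/2}\}.
\end{align*}
Indeed, the error before taking expectations is at most $C(1+|t_1|^3)(|z_{j1}|^3+|z_{j1}z_{j2}|+z_{j2}^2)$, a bound which holds trivially when $|z_j|>\frac12$.

Multiply by $n^{-1/2}\gamma_j$ and sum over $j$. The term $\cos t_1$ drops out. The functions $t\sin t$ and $t^2\cos t$ are linearly independent in $L^2(w_1)$, so for some $c'>0$,
\[
\|B_n\|\ge\frac{\sqrt n}N\Big\{c'\Big\|\frac1n\sum_jN\rho_j\gamma_j\Big\|-O(N^{-1/2})\Big\}.
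\]
The argument for $\widehat f\approx_2f$ applies also to the kernel $K^2/\int K^2$, and gives $N\rho\approx_1(\int K^2)/f$. Hence the average inside the norm converges in probability to
\[
\Big(\int K^2\Big)\Big\{\int_0^1e^{it_2x}\,dx-\varphi_X(t_2)\Big\}.
\]
This is nonzero because $X$ is not uniform. Since $\sqrt n/N=n^{\nu-1/2}\to\infty$, we have $\|B_n\|\to\infty$ in probability. By \eqref{rep}, the same holds for $\Delta_{n,W}$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Box, G.E.P. and Cox, D.R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B} 26, 211--252.

Cattaneo, M.D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} 86, 955--995.

Einmahl, J.H.J. and Van Keilegom, I. (2008). Specification tests in nonparametric regression. \emph{J. Econometrics} 143, 88--102.

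Hl\'avka, Z., Hu\v skov\'a, M. and Meintanis, S.G. (2011). Tests for independence in non-parametric heteroscedastic regression models. \emph{J. Multivariate Anal.} 102, 816--827.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Hu\v skov\'a, M., Meintanis, S.G., Neumeyer, N. and Pretorius, C. (2018). Independence tests in semiparametric transformation models. \emph{South African Statist. J.} 52.

Hu\v skov\'a, M., Meintanis, S.G. and Pretorius, C. (2019). Tests for validity of the semiparametric heteroskedastic transformation model. arXiv:1901.02744.

Hu\v skov\'a, M., Neumeyer, N., Niebuhr, T. and Selk, L. (2016). Specification testing in nonparametric AR-ARCH models. arXiv:1610.03215.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

Neumeyer, N., Noh, H. and Van Keilegom, I. (2016). Heteroscedastic semiparametric transformation models: estimation and testing for validity. \emph{Statist. Sinica} 26, 925--954.

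Stone, C.J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--645.

Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

\endgroup
\end{document}
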